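\documentclass[a4paper,12pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\M}{\mathcal{M}}
\DeclareMathOperator{\sx}{sxdeg}
\DeclareMathOperator{\wid}{width}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{\textsf{Robust Convex Quadratic Programs: Exact SDP Relaxations Can Require Blocks of Order $n^{1-\varepsilon}$}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent This paper examines how small the matrices can be in an exact semidefinite programming (SDP) relaxation of a robust quadratic constraint in $n$ variables. The constraint is affine in the uncertain parameters and convex in every scenario. Under ellipsoidal uncertainty, the known sum-of-squares relaxation uses a matrix inequality of order $n+1$. We show that this order is almost optimal in the worst case, even for a fixed number of uncertain parameters. For each $\varepsilon\in(0,1)$ there is $q=O(\varepsilon^{-2})$ such that, for the Euclidean ball in $\R^q$ and all large $n$, some constraint requires a block of order $\Omega(n^{1-\varepsilon})$ in every exact semidefinite representation. The numbers of blocks and of auxiliary variables are unrestricted. The same lower bound holds for every compact convex semialgebraic uncertainty set whose extreme points form a set of dimension at least $q$.
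\end{abstract}

\section{Introduction}

Consider the robust convex quadratic program
\begin{equation*}
\begin{array}{crl}
(P) & \inf\limits_{x\in\R^n} & c^Tx\\
 & \text{s.t.} & g(x,v)\le 0,\quad \forall v\in\V,
\end{array}
\end{equation*}
where $\V\subset\R^q$ is a nonempty compact convex uncertainty set. We assume that $g$ is affine in $v$ and that $g(\cdot,v)$ is a convex quadratic function for each $v\in\V$. Such a function $g$ will be called \emph{admissible} for $\V$.

Problem $(P)$ is the quadratic case of the robust SOS-convex programs of Jeyakumar, Li and Vicente-P\'erez \cite{JLV}. Under the robust Slater condition, their Theorem 2.3 gives an exact sum-of-squares relaxation of $(P)$. If $\V$ is an ellipsoid, the change of variables in their Section 3 turns this relaxation into a semidefinite program (SDP). It has one second-order cone constraint and one linear matrix inequality (LMI) of order $n+1$. Tractable reformulations for many other uncertainty sets appear in \cite{MBHM}.

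The large LMI can be avoided in the two models treated in \cite[Section 3]{JLV}. These are polytopic uncertainty and the restricted ellipsoidal uncertainty of Goldfarb and Iyengar \cite{GI}, in which the Hessian is a nonnegative combination of fixed positive semidefinite matrices. In both cases $(P)$ is a second-order cone program, so blocks of order two suffice. This leads to the question studied here: for a fixed uncertainty set, can the LMI of order $n+1$ always be replaced by much smaller blocks, if arbitrarily many of them are allowed?

The least possible block order is the semidefinite extension degree of Averkov \cite{Av}. Fawzi \cite{Fa} proved that the $3\times3$ positive semidefinite cone has no second-order cone representation, and Averkov showed that the $n\times n$ cone requires blocks of order $n$. Their methods were extended by Saunderson \cite{Sa}, and Scheiderer \cite{Sc} characterized the extension degree through sums of squares. Averkov's theorem forces large blocks in $(P)$ when the uncertainty set itself requires them. It does not do so for a Euclidean ball, which needs only blocks of order two. (The total order needed for the ball, a different measure, was studied recently in \cite{LS}.) We know of no published lower bound on the block order in $(P)$ that grows with $n$ while $\V$ stays fixed.

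This paper makes three contributions.

\smallskip
I. We relate the block order to the \emph{width} of the family of uncertain Hessians, a coordinate-free relative of the factor width of \cite{BCPT}. The proof adapts the factorization arguments of \cite{GPT,Sc} to quadratic constraints.

\smallskip
II. Let $e\ge3$ be an integer and let $\V$ be an ellipsoid of dimension at least $(2e+1)^2+2$. For all large $n$, we construct an admissible constraint for which every exact SDP relaxation has a block of order at least
\[
c_e\,n^{1-4/(e+2)},
\]
where $c_e>0$ depends only on $e$. So the order $n+1$ cannot be improved to $O(n^{\gamma})$ for all ellipsoids with any one exponent $\gamma<1$, even if the implied constant may depend on $\V$.

\smallskip
III. We prove the same bound for every compact convex semialgebraic set $\V$ whose extreme points form a set of dimension at least $(2e+1)^2+2$.

\medskip
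The construction uses a fixed indefinite form that is semidefinite on a moving subspace. This subspace is a tensor product, and its factors move independently. The cost of describing it \emph{adds} over the factors, whereas our lower bound \emph{multiplies}. The design is suggested by multiplicative secret sharing \cite{CDM} and by product constructions of subsystem codes \cite{Ba}. The lower bound counts independent partial derivatives, in the spirit of \cite{NW}. No theorem from these three papers is needed.

\medskip
\noindent Section 2 connects block order with width. Section 3 constructs the examples and proves the lower bounds.

\section{Block Orders of Robust Constraints}

We first fix some terminology. Quadratic forms are identified with symmetric matrices. For a space $U$ of real linear forms, $\Sigma^2(U)$ denotes the cone of sums of squares of elements of $U$.

\begin{definition}[{\bf Semidefinite extension degree} \cite{Av,Sc}]
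For $F\subset\R^n$, $\sx(F)$ is the least $r\ge1$ for which
\[
F=\{x:\ \exists y,\ A_j(x,y)\succeq0,\ j=1,\ldots,J\},
\]
with finitely many affine symmetric matrix functions $A_j$ of order at most $r$. It is $\infty$ if there is no such representation.
\end{definition}

\begin{definition}[{\bf Width}]
Let $\mathcal Q$ be a family of positive semidefinite quadratic forms on a finite-dimensional real vector space. Then $\wid(\mathcal Q)$ is the least $r$ for which there are finitely many spaces $U_1,\ldots,U_J$ of linear forms, each of dimension at most $r$, with
\begin{equation}\label{cone}
\mathcal Q\subset\Sigma^2(U_1)+\cdots+\Sigma^2(U_J).
\end{equation}
\end{definition}

We use the following standard facts from semialgebraic geometry \cite{BCR}. A semialgebraic family of nonempty sets has a semialgebraic selection. For each finite $p$, a semialgebraic map on an open set is $C^p$ on a dense open semialgebraic subset. If finitely many semialgebraic sets cover a nonempty open set, one of them has an interior point. Taking closures preserves dimension. Finally, if the derivative of a $C^1$ semialgebraic map has rank less than $q$ everywhere, then its image has dimension less than $q$.

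The next lemma is a standard consequence of conic duality.

\begin{lemma}[{\bf Certificates of nonnegativity}]\label{cert}
Let $\mathcal S=\{p:A_j(p)\succeq0,\ j=1,\ldots,J\}$ be nonempty, with $A_j$ affine. There are compressions $\tilde A_j=C_j^TA_jC_j$, of no larger order, with the following property. An affine function is nonnegative on $\mathcal S$ if and only if it agrees on the affine hull of $\mathcal S$ with $\beta+\sum_j\langle Y_j,\tilde A_j\rangle$ for some $\beta\ge0$ and $Y_j\succeq0$.
\end{lemma}

\begin{proof}
Take $p_0$ in the relative interior of $\mathcal S$, and let the columns of $C_j$ be a basis of the range of $A_j(p_0)$. We have $\ker A_j(p_0)\subset\ker A_j(p)$ for all $p\in\mathcal S$, and hence on the affine hull. So, within its affine hull, $\mathcal S$ is defined by the inequalities $\tilde A_j\succeq0$. These are strict at $p_0$, and SDP duality gives the result.
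\end{proof}

\begin{lemma}[{\bf Substitutions and limits}]\label{subst}
The cone on the right of \eqref{cone} is closed. Moreover, let $\mathcal E$ be a space of dimension at most $p$, consisting of linear maps from a finite-dimensional space into the domain of $\mathcal Q$. Then the closure of $\{Q\circ E:Q\in\mathcal Q,\ E\in\mathcal E\}$ has width at most $p\cdot\wid(\mathcal Q)$.
\end{lemma}

\begin{proof}
Each $\Sigma^2(U_j)$ is closed, and the summands in a bounded sum of positive semidefinite forms are bounded. This proves the first claim. For the second, replace $U_j$ by the span of $\{u\circ E:u\in U_j,\ E\in\mathcal E\}$, whose dimension is at most $p\dim U_j$.
\end{proof}

\begin{theorem}[{\bf Block order and width}]\label{width}
Let $Q_v=Q^0+\sum_{i=1}^qv_iQ^i$ be positive semidefinite for all $v\in\V$, and let $w=\wid\{Q_v:v\in\V\}$.
\begin{enumerate}
\item[{\rm(i)}] If $g$ is admissible with quadratic part $Q_v$, then the feasible set $F$ of $(P)$ satisfies $\sx(F)\le\max\{w+1,\sx(\V)\}$.
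\item[{\rm(ii)}] The robust feasible set
\begin{equation}\label{FQ}
F(Q)=\{(z,\xi_0,\xi):\ Q_v(z)+\xi_0+v^T\xi\le0\quad\forall v\in\V\}
\end{equation}
satisfies $\sx(F(Q))\ge w+1$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Write $g(x,v)=Q_v(x)+l_v(x)$ with $l_v$ affine. Take spaces $U_j$ of dimension at most $w$ as in \eqref{cone}, and let the rows of $M_j$ be a basis of $U_j$. Consider the following system in $x$ and a symmetric matrix $Z$:
\[
\begin{pmatrix}1&(M_jx)^T\\ M_jx&M_jZM_j^T\end{pmatrix}\succeq0\quad\forall j,
\qquad \langle Q_v,Z\rangle+l_v(x)\le0\quad\forall v\in\V.
\]
If $x\in F$, then $Z=xx^T$ is a solution. Conversely, the LMIs give $u^TZu\ge(u^Tx)^2$ for $u\in U_j$. So $\langle Q_v,Z\rangle\ge Q_v(x)$, and every solution has $x\in F$. By Lemma \ref{cert}, applied to a lifted representation of $\V$, the last condition can be written with blocks of order at most $\sx(\V)$.

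(ii) Take a representation of $F(Q)$ by blocks $A_j(x,y)$ of order at most $r$, and let $\tilde A_j$ be given by Lemma \ref{cert}. For every $z$, the point
\[
x(z)=\big(z,-Q^0(z),-Q^1(z),\ldots,-Q^q(z)\big)
\]
satisfies the inequality in \eqref{FQ} with equality for all $v$. Select a feasible $y(z)$ semialgebraically, and consider all columns $h(z)$ of the matrices $\tilde A_j(x(z),y(z))^{1/2}$. On some nonempty open set, each of these finitely many columns is $C^1$ and is either identically zero or nowhere zero. Discard the zero columns, and fix $z_0$ in this open set.

For $v\in\V$, the function $Q_v(z-z_0)-Q_v(z)-\xi_0-v^T\xi$ is affine in $(z,\xi_0,\xi)$ and nonnegative on $F(Q)$. Apply Lemma \ref{cert}, split each $Y_j$ into rank-one terms $\eta\eta^T$, and evaluate at $(x(z),y(z))$. For $z$ near $z_0$ this gives
\[
Q_v(z-z_0)=\beta+\sum_{h,\eta}\big(\eta^Th(z)\big)^2 .
\]
At $z=z_0$ we find that $\beta=0$ and $\eta^Th(z_0)=0$ in every term. Now put $z=z_0+\rho\zeta$, divide by $\rho^2$ and let $\rho\to0$. Then
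\[
Q_v(\zeta)=\sum_{h,\eta}\big(\eta^TDh(z_0)\zeta\big)^2 .
\]
The spaces $U_h=\{\eta^TDh(z_0):\eta^Th(z_0)=0\}$ do not depend on $v$ and have dimension at most $r-1$. Thus $w\le r-1$.
\end{proof}

The constraint in \eqref{FQ} is admissible, and the robust Slater condition holds at $(0,-1,0)$.

By an \emph{exact SDP relaxation} of $(P)$ we mean a problem
\[
(D)\qquad\sup_{\mu,y}\{\mu:\ B_j(c,\mu,y)\succeq0,\ j=1,\ldots,J\},
\]
with $B_j$ affine in $(c,\mu,y)$, whose value equals $\inf(P)$ for every $c\in\R^n$. Here $\sup\emptyset=-\infty$, and attainment is not required. For linear objectives, the SDP relaxations in \cite{JLV} have this form.

\begin{corollary}[{\bf Block orders of exact relaxations}]\label{relax}
If the feasible set $F$ of $(P)$ is nonempty, then every exact SDP relaxation of $(P)$ has a block of order at least $\sx(F)$.
\end{corollary}

\begin{proof}
Let $\mathcal S$ be the set of all $(c,\mu,y)$ satisfying the constraints of $(D)$. Taking $c=0$ shows that it is nonempty. As $F$ is closed and convex, exactness and separation show that $x\in F$ if and only if $c^Tx-\mu\ge0$ on $\mathcal S$. By Lemma \ref{cert}, this is equivalent to the solvability of a system of linear equations in $(x,\beta,Y_1,\ldots,Y_J)$ with $\beta\ge0$ and $Y_j\succeq0$. The order of $Y_j$ is at most that of $B_j$.
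\end{proof}

\begin{example}[{\bf Families of small width}]\label{small}
Nonnegative combinations of finitely many positive semidefinite forms have width at most one. This covers the polytopic and restricted ellipsoidal models. A compact family of positive definite forms also has width one, because each member is interior to a cone generated by finitely many squares.

Next, let $\V$ be the unit ball in $\R^q$ and suppose that $Q_v$ has constant rank on the sphere. The orthogonal projector $\Pi_v$ onto $\ker Q_v$ is then continuous there. So $(Q_v+\Pi_v)^{-1}=\sum_j\gamma_j(v)\eta_j\eta_j^T$ with $\gamma_j(v)\ge0$ and finitely many fixed vectors $\eta_j$. Hence
\[
Q_v=Q_v(Q_v+\Pi_v)^{-1}Q_v=\sum_j\gamma_j(v)(Q_v\eta_j)(Q_v\eta_j)^T,
\]
and the width is at most $q+1$, whatever $n$ is. Large blocks can therefore arise only from changes of rank.
\end{example}

\section{Lower Bounds \& Affine Parameterizations}

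In this section $e\ge3$ and $a\ge1$ are integers, and
\[
k=2e+1,\qquad q=k^2+2 .
\]
We keep $e$ fixed and let $a$ grow. We first construct a family of large width that depends polynomially on its parameters. We then make the dependence affine at a small cost.

\subsection{Polynomial data uncertainty}

Take $k$ groups of variables $(X_\sigma,Y_\sigma,Z_{\sigma1},\ldots,Z_{\sigma e})$, $\sigma=1,\ldots,k$. Let $H$ be the space of complex polynomials that are homogeneous of degree $2a$ in each group, so that
\begin{equation}\label{dimH}
\dim_{\mathbb C}H=\binom{2a+e+1}{e+1}^k .
\end{equation}
Declare the monomials orthogonal, with squared norm equal to the product of the factorials of their exponents. For this Hermitian inner product, multiplication by a variable is adjoint to differentiation in that variable.

The \emph{weight} of a monomial is the vector $w\in\mathbb Z^k$ with $w_\sigma=\deg_{X_\sigma}-\deg_{Y_\sigma}$. Let $H_w$ be the span of the monomials of weight $w$, and put $H_+=\bigoplus_{w\ge0}H_w$, where $w\ge0$ is meant coordinatewise. Let $S$ be the unitary involution that exchanges $X_\sigma$ and $Y_\sigma$ for all $\sigma$. Define the Hermitian form
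\[
\Gamma(f,f')=\langle f,Sf'\rangle,\qquad\Gamma(f)=\Gamma(f,f).
\]
Since $SH_w=H_{-w}$ and $S$ is the identity on $H_0$, we have
\begin{equation}\label{gam}
\Gamma(f)=\|f_0\|^2\qquad\text{for }f\in H_+,
\end{equation}
where $f_0$ is the component of $f$ in $H_0$.

Consider the operators
\[
A_{\sigma i}=Z_{\sigma i}\frac{\partial}{\partial X_\sigma},\qquad
B_{\sigma i}=Y_\sigma\frac{\partial}{\partial Z_{\sigma i}},\qquad
K_\sigma=Y_\sigma\frac{\partial}{\partial X_\sigma}
\]
on $H$. They lower $w_\sigma$ by $1$, $1$ and $2$, respectively, and preserve the other coordinates of $w$. We have $[B_{\sigma i},A_{\sigma i}]=K_\sigma$, and all other pairs commute. With $\mathrm i=\sqrt{-1}$, the $k$ operators
\[
A_{\sigma i}-B_{\sigma i},\qquad\mathrm i(A_{\sigma i}+B_{\sigma i})\qquad(i=1,\ldots,e),\qquad\mathrm iK_\sigma
\]
therefore form a basis of a real Heisenberg Lie algebra $\mathfrak g_\sigma$. We use these bases to identify $\mathfrak g=\bigoplus_\sigma\mathfrak g_\sigma$ with $\R^{k^2}$. For $s=(s_1,\ldots,s_k)\in\mathfrak g$, put
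\[
T(s)=\exp(s),\qquad N(s)=T(s)H_+,\qquad L_\sigma(s_\sigma)=\pi_\sigma\exp(-s_\sigma),
\]
where $\pi_\sigma$ is the orthogonal projector onto the span of the monomials with $w_\sigma<0$.

\begin{lemma}[{\bf Equations of the moving subspace}]\label{move}
The operator $T(s)$ preserves $\Gamma$, and $\Gamma\ge0$ on $N(s)$. Each $L_\sigma$ is a polynomial of degree at most $4a$ in $s_\sigma$, and $L_\sigma(s_\sigma)$ vanishes on $N(s)$. Moreover, there is a constant $C$ such that
\[
\dist(f,N(s))\le C\sum_{\sigma=1}^k\|L_\sigma(s_\sigma)f\|\qquad\text{for all }f\in H,\ \|s\|\le1 .
\]
\end{lemma}

\begin{proof}
We have $SA_{\sigma i}^*S=B_{\sigma i}$ and $SK_\sigma^*S=K_\sigma$. So the elements of $\mathfrak g$ are skew-adjoint for $\Gamma$, and $T(s)$ preserves $\Gamma$. Nonnegativity on $N(s)$ follows from \eqref{gam}. As $|w_\sigma|\le2a$ and $s_\sigma$ lowers $w_\sigma$, we have $s_\sigma^{4a+1}=0$. This gives the degree bound.

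Operators from the other groups commute with $\pi_\sigma$ and $s_\sigma$. Hence
\[
\pi_\sigma T(s)^{-1}=\exp(s_\sigma-s)\,L_\sigma(s_\sigma).
\]
Since $H_+=\bigcap_\sigma\ker\pi_\sigma$, the operator $L_\sigma(s_\sigma)$ vanishes on $N(s)$, and
\[
\dist(f,N(s))\le\|T(s)\|\sum_\sigma\|\pi_\sigma T(s)^{-1}f\| .
\]
The exponentials are bounded for $\|s\|\le1$, which proves the estimate.
\end{proof}

The next lemma is the main step. Put $f^*=\prod_\sigma(X_\sigma Y_\sigma)^a\in H_0$.

\begin{lemma}[{\bf Multiplicative dimension bound}]\label{mult}
Let $U$ be a complex space of complex-linear functionals on $H$, and let $\Omega\subset\mathfrak g$ be nonempty and open. Suppose that $\ell:\Omega\to U$ is of class $C^{ka}$ and that, for all $s\in\Omega$,
\begin{equation}\label{cocycle}
\ell(s)\big(T(s)f^*\big)\ne0,\qquad
\ell(s)\big(T(s)H_w\big)=0\quad\text{for all }w\ge0,\ w\ne0 .
\end{equation}
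Then $\dim_{\mathbb C}U\ge\binom{a+e-1}{e-1}^k$.
\end{lemma}

\begin{proof}
For $\omega\in\mathfrak g$, let $D_\omega$ denote differentiation along the vector field $s\mapsto\omega+\frac12[s,\omega]$. All double commutators in $\mathfrak g$ vanish, so
\[
\exp\big(s+\rho\omega+\tfrac{\rho}{2}[s,\omega]\big)=\exp(s)\exp(\rho\omega).
\]
It follows that $D_\omega(T^{-1})=-\omega T^{-1}$. Define the complex vector fields
\[
D_{\sigma i}=-\tfrac12D_{A_{\sigma i}-B_{\sigma i}}-\tfrac{\mathrm i}2D_{\mathrm i(A_{\sigma i}+B_{\sigma i})}.
\]
Then $D_{\sigma i}(T^{-1})=-B_{\sigma i}T^{-1}$. So every differentiable $H^*$-valued function $\lambda$ satisfies
\begin{equation}\label{leib}
D_{\sigma i}(\lambda T^{-1})=(D_{\sigma i}\lambda-\lambda B_{\sigma i})\,T^{-1}.
\end{equation}
Now take $\lambda(s)=\ell(s)T(s)$. By \eqref{cocycle}, $\lambda$ and all its derivatives vanish on $H_w$ whenever $w\ge0$ and $w\ne0$.

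Let $\mathcal A$ be the set of arrays $\alpha=(\alpha_{\sigma i})$ of nonnegative integers with $\sum_i\alpha_{\sigma i}=a$ for every $\sigma$. It has $\binom{a+e-1}{e-1}^k$ elements. For $\alpha\in\mathcal A$, let $D^\alpha$ be the product, in any fixed order, of $\alpha_{\sigma i}$ copies of each $D_{\sigma i}$. Define $B^\alpha$ and $Z^\alpha$ likewise, and put
\[
f_\alpha=Z^\alpha\prod_\sigma X_\sigma^a\in H_{(a,\ldots,a)} .
\]
Apply \eqref{leib} repeatedly to $\ell=\lambda T^{-1}$. The $B_{\sigma i}$ are constant and commute. So $(D^\alpha\ell)T$ equals $(-1)^{ka}\lambda B^\alpha$ plus a sum of terms $\pm\lambda'B^{\gamma}$, where $\lambda'$ is a derivative of $\lambda$ and $\gamma\le\alpha$, $\gamma\ne\alpha$.

For such $\gamma$ and any $\beta\in\mathcal A$, the polynomial $B^\gamma f_\beta$ lies in $H_w$ with $w_\sigma=a-\sum_i\gamma_{\sigma i}$. This weight is nonnegative and nonzero, so $\lambda'(B^\gamma f_\beta)=0$. Also, $B^\alpha f_\beta$ equals $\alpha!\,f^*$ if $\beta=\alpha$ and is zero otherwise. Therefore, at any $s\in\Omega$,
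\[
(D^\alpha\ell)(Tf_\beta)=
\begin{cases}(-1)^{ka}\,\alpha!\,\lambda(f^*)\ne0,&\beta=\alpha,\\ 0,&\beta\ne\alpha.\end{cases}
\]
The functionals $(D^\alpha\ell)(s)$, $\alpha\in\mathcal A$, are thus linearly independent. They lie in $U$, because $\ell$ takes its values in this fixed complex space.
\end{proof}

From now on we also regard $H$ as a real vector space. For $\delta>0$, $s\in\mathfrak g$ and $\tau\in\R$, define the real quadratic form
\begin{equation}\label{R}
R_{s,\tau}(f)=\sum_{\sigma=1}^k\|L_\sigma(s_\sigma)f\|^2+\delta\tau^2\,\Gamma(f)+\tau^4\|f\|^2 .
\end{equation}

\begin{theorem}[{\bf A polynomial family of large width}]\label{poly}
Suppose that $R_{s,\tau}$ is positive semidefinite whenever $\|s\|<\frac12$ and $|\tau|<\frac12$. Then these forms have width at least $\binom{a+e-1}{e-1}^k$.
\end{theorem}

\begin{proof}
Suppose that they lie in $\sum_j\Sigma^2(U_j)$, with $\dim U_j\le r$. Fix $s$, restrict \eqref{R} to $N(s)$ and divide by $\tau^2$. Letting $\tau\to0$ and using Lemma \ref{subst}, we obtain
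\[
\delta\,\Gamma|_{N(s)}\in\sum_j\Sigma^2\big(U_j|_{N(s)}\big).
\]
By \eqref{gam} and Lemma \ref{move}, $\Gamma$ vanishes on $T(s)H_w$ for $w\ge0$, $w\ne0$, and is positive at $T(s)f^*$. So, for some $j$, there is $u\in U_j$ that vanishes on all these subspaces and satisfies $u(T(s)f^*)=1$.

For each $j$, the set of $s$ admitting such a $u\in U_j$ is semialgebraic. These sets cover an open ball, so one of them has an interior point. For this $j$, a semialgebraic selection $u_s\in U_j$ is $C^{ka}$ on a nonempty open set.

To a real linear form $u$ associate the complex-linear functional $\hat u(f)=u(f)-\mathrm i\,u(\mathrm if)$. The complex span of $\{\hat u:u\in U_j\}$ has dimension at most $r$. As each $T(s)H_w$ is a complex subspace, $\ell(s)=\hat u_s$ satisfies \eqref{cocycle}. Lemma \ref{mult} now gives the bound.
\end{proof}

\subsection{Ellipsoidal data uncertainty}

Each $L_\sigma$ involves only $k$ of the $k^2$ coordinates of $s$. This allows us to lower the degree in the parameters with few new variables.

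Let $\M_\sigma$ be the set of monomials of degree at most $4a$ in the coordinates of $s_\sigma$. Put $\M=\bigcup_\sigma\M_\sigma$ and
\begin{equation}\label{M}
M=|\M|+1\le k\binom{4a+k}{k}+1 .
\end{equation}
Write $L_\sigma(s_\sigma)=\sum_{\nu\in\M_\sigma}\nu(s)L_{\sigma\nu}$ with constant operators $L_{\sigma\nu}$. For each $\nu\in\M\setminus\{1\}$, fix a factorization $\nu=s^{(\nu)}\nu'$, where $s^{(\nu)}$ is a coordinate of $s$ and $\nu'\in\M$. For $x=\big((x_\nu)_{\nu\in\M},y\big)\in H^M$, define
\begin{align*}
\Phi_s(x)&=\sum_{\nu\ne1}\|x_\nu-s^{(\nu)}x_{\nu'}\|^2+\sum_{\sigma=1}^k\Big\|\sum_{\nu\in\M_\sigma}L_{\sigma\nu}x_\nu\Big\|^2,\\
P_{s,\tau}(x)&=\Phi_s(x)+\|y-\tau x_1\|^2+\tau^2\|y\|^2+\delta\tau^2\,\Gamma(x_1).
\end{align*}
The form $P_{s,\tau}$ has degree at most two in $(s,\tau)$. For the linear map $E_{s,\tau}f=\big((\nu(s)f)_{\nu\in\M},\tau f\big)$, we have
\begin{equation}\label{pull}
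P_{s,\tau}(E_{s,\tau}f)=R_{s,\tau}(f).
\end{equation}

\begin{lemma}[{\bf Convexity in every scenario}]\label{convex}
There is $\delta>0$ such that $P_{s,\tau}$ is positive semidefinite whenever $\|s\|\le1$ and $|\tau|\le1$.
\end{lemma}

\begin{proof}
Telescoping along the chosen factorizations gives $\|x_\nu-\nu(s)x_1\|\le4a\,\Phi_s(x)^{1/2}$. So each $\|L_\sigma(s_\sigma)x_1\|$ is at most a constant times $\Phi_s(x)^{1/2}$. Put $d=\dist(x_1,N(s))$. By Lemma \ref{move}, $\Phi_s(x)\ge d^2/C^2$ for some $C>0$ independent of $s$ and $x$. Minimizing over $y$ gives
\[
\|y-\tau x_1\|^2+\tau^2\|y\|^2\ge\frac{\tau^4}{1+\tau^2}\|x_1\|^2\ge\frac{\tau^4}2\|x_1\|^2 .
\]
Let $f$ be the orthogonal projection of $x_1$ onto $N(s)$. Since $\Gamma(f)\ge0$,
\[
\Gamma(x_1)\ge\operatorname{Re}\Gamma(x_1-f,x_1+f)\ge-2d\|x_1\| .
\]
Altogether,
\[
P_{s,\tau}(x)\ge\frac{d^2}{C^2}+\frac{\tau^4}{2}\|x_1\|^2-2\delta\tau^2d\|x_1\|,
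\]
which is nonnegative for $\delta=1/(2C)$.
\end{proof}

\begin{lemma}[{\bf Affine parameterization}]\label{affine}
There are quadratic forms $Q_v$ in $m=2(q+1)M\dim_{\mathbb C}H$ real variables, affine in $v\in\R^q$ and positive semidefinite for $\|v\|\le1$, such that
\begin{equation}\label{wQ}
\wid\{Q_v:\|v\|=1\}\ \ge\ \frac{1}{(q+1)M}\binom{a+e-1}{e-1}^k .
\end{equation}
\end{lemma}

\begin{proof}
Fix $\delta$ as in Lemma \ref{convex}. Write $v=(s,\tau,v_q)\in\R^{k^2+2}$ and $P_v=P_{s,\tau}$. In real orthonormal coordinates,
\[
P_v(x)=P'_v(x)+(v\otimes x)^TG(v\otimes x),
\]
where $P'_v$ is affine in $v$ and $G$ is a constant symmetric matrix. Choose $\gamma>\|G\|$, put $B=(\gamma I-G)^{1/2}$, and define
\[
Q_v(x,z)=P'_v(x)+\gamma\|x\|^2-2z^TB(v\otimes x)+\|z\|^2 .
\]
This form is affine in $v$ and has $m$ variables. For $\|v\|=1$ we have $\|v\otimes x\|=\|x\|$, and so
\begin{equation}\label{sphere}
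Q_v(x,z)=P_v(x)+\|z-B(v\otimes x)\|^2\ge0 .
\end{equation}
As $Q_v$ is affine in $v$, it is positive semidefinite on the whole ball.

If $\|s\|<\frac12$ and $|\tau|<\frac12$, choose $v_q$ with $\|v\|=1$. By \eqref{pull} and \eqref{sphere}, $R_{s,\tau}$ is the composition of $Q_v$ with
\[
f\mapsto\big(E_{s,\tau}f,\ B(v\otimes E_{s,\tau}f)\big).
\]
In particular, $R_{s,\tau}$ is positive semidefinite. The maps $E_{s,\tau}$ span a space of dimension at most $M$, so the displayed maps span one of dimension at most $(q+1)M$. Lemma \ref{subst} and Theorem \ref{poly} now give \eqref{wQ}.
\end{proof}

\begin{theorem}[{\bf Lower bound under ellipsoidal uncertainty}]\label{ball}
For every integer $e\ge3$ there are $c_e>0$ and $n_e$ with the following property. Let $\V$ be an ellipsoid of dimension at least $(2e+1)^2+2$, and let $n\ge n_e$. Then there is an admissible constraint in $n$ variables that satisfies the robust Slater condition and whose robust feasible set $F$ has
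\[
c_e\,n^{1-4/(e+2)}\ \le\ \sx(F)\ \le\ n+1 .
\]
Every exact SDP relaxation of the corresponding problem $(P)$ has a block of order at least $c_e\,n^{1-4/(e+2)}$.
\end{theorem}

\begin{proof}
The ellipsoid can be mapped affinely onto the unit ball of $\R^q$, so it suffices to treat this ball. Take $Q_v$ from Lemma \ref{affine}. By \eqref{dimH} and \eqref{M}, the constraint defining $F(Q)$ has
\[
m+q+1\le C_1a^{(e+1)k+k}=C_1a^{(e+2)k}
\]
variables. By Theorem \ref{width}(ii), \eqref{M} and \eqref{wQ},
\[
\sx(F(Q))\ge C_2a^{(e-1)k-k}=C_2a^{(e-2)k}.
\]
Here $C_1,C_2>0$ depend only on $e$.

Given $n\ge C_1$, let $a$ be the integer part of $(n/C_1)^{1/((e+2)k)}$. It is at least half of that number. Add unused variables to reach $n$. This cannot lower the extension degree, since they can be set to zero in any representation. We obtain the lower bound, with exponent $(e-2)/(e+2)=1-4/(e+2)$.

The upper bound follows from Theorem \ref{width}(i), because the width is at most $n$ and a ball has extension degree two. The last assertion follows from Corollary \ref{relax}.
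\end{proof}

\subsection{Semialgebraic data uncertainty}

Identity \eqref{sphere} uses the equation of the sphere. For other uncertainty sets, we reproduce the same forms as limits near one curved boundary point.

\begin{lemma}[{\bf Local normal form}]\label{normal}
Let $\V$ be a compact convex semialgebraic set, in any ambient dimension, whose extreme points form a set of dimension at least $q$. There are affine maps $b:\V\to\R^q$ and $t:\V\to\R$, a cubic form $\kappa$ on $\R^q$ and constants $c_0,r_0,C>0$ such that:
\begin{enumerate}
\item[{\rm(i)}] $t\ge c_0\|b\|^2$ on $\V$;
\item[{\rm(ii)}] $t\ge\|b\|^2+\kappa(b)-C\|b\|^4$ at all points of $\V$ where $\|b\|\le r_0$;
\item[{\rm(iii)}] for each $\beta\in\R^q$ there are points $v_\rho\in\V$ at which $b=\rho\beta+O(\rho^2)$ and $t=\|b\|^2+O(\rho^3)$ as $\rho\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The support function $h$ of $\V$ is $C^4$ on a dense open semialgebraic set $\Omega$. For $u\in\Omega$ we have $\nabla h(u)\in\V$ and $h(u)=u^T\nabla h(u)$. So $\V$ is the convex hull of the compact set $\overline{\nabla h(\Omega)}$, and this set contains all extreme points of $\V$. Hence $\dim\nabla h(\Omega)\ge q$, and $\nabla^2h(u_0)$ has rank at least $q$ at some $u_0\in\Omega$.

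Choose a matrix $W$ with $q$ columns such that $W^T\nabla^2h(u_0)W=\frac12I$. Put $v_0=\nabla h(u_0)$, $b(v)=W^T(v-v_0)$ and $t(v)=u_0^T(v_0-v)$. Then
\[
\psi(\theta):=\max_{v\in\V}\big(\theta^Tb(v)-t(v)\big)=h(u_0+W\theta)-(u_0+W\theta)^Tv_0 .
\]
Near $0$ we have $\psi(\theta)=\frac14\|\theta\|^2+\psi_3(\theta)+O(\|\theta\|^4)$ for a cubic form $\psi_3$.

In the inequality $t\ge\theta^Tb-\psi(\theta)$, take $\theta$ to be a small fixed positive multiple of $b$. As $b$ is bounded on $\V$, this gives (i). Taking $\theta=2b$ gives (ii), with $\kappa(b)=-\psi_3(2b)$. At the point $\nabla h(u_0+W\theta)$ we have $b=\nabla\psi(\theta)$ and $t=\theta^Tb-\psi(\theta)$. The choice $\theta=2\rho\beta$ gives (iii).
\end{proof}

\begin{theorem}[{\bf Lower bound under semialgebraic uncertainty}]\label{general}
For every integer $e\ge3$ there are $c'_e>0$ and $n'_e$ with the following property. Let $\V$ be a compact convex semialgebraic set whose extreme points form a set of dimension at least $(2e+1)^2+2$, and let $n\ge n'_e$. Then there is an admissible constraint in $n$ variables that satisfies the robust Slater condition and whose robust feasible set $F$ has
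\[
\sx(F)\ge c'_e\,n^{1-4/(e+2)} .
\]
Every exact SDP relaxation of the corresponding problem $(P)$ has a block of at least this order.
\end{theorem}

\begin{proof}
Let $Q^0+\sum_iv_iQ^i$ be the forms on $\R^m$ from Lemma \ref{affine}. For $\beta\in\R^q$ put
\[
S_\beta=\|\beta\|^2(Q^0+Q^1)-2\beta_1\sum_{i=1}^q\beta_iQ^i .
\]
For $\beta\ne0$ this is $\|\beta\|^2Q_v$, where $v$ is the reflection of $(1,0,\ldots,0)$ in the hyperplane $\beta^\perp$. These reflections cover the unit sphere. So the forms $S_\beta$ are positive semidefinite, and their width satisfies the lower bound in \eqref{wQ}.

Write $S_\beta(x)=(\beta\otimes x)^TG(\beta\otimes x)$ with $G$ symmetric, and choose $\gamma>0$ with $\Lambda:=\gamma I-G\succeq I$. Take $b=b(v)$, $t=t(v)$ and $\kappa(b)=\sum\kappa_{ijl}b_ib_jb_l$ from Lemma \ref{normal}. For $z=(z_1,\ldots,z_q)\in(\R^m)^q$ put $\kappa_b(z)=\sum\kappa_{ijl}\,b_i\,z_j^Tz_l$, so that $\kappa_b(b\otimes x)=\kappa(b)\|x\|^2$. For a constant $K>0$ to be chosen, define
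\begin{equation}\label{Qp}
\tilde Q_v(x,z)=z^T\Lambda z-2z^T\Lambda(b\otimes x)+\gamma t\|x\|^2-\gamma\kappa_b(z)+Kt\|z\|^2 .
\end{equation}
This form is affine in $v\in\V$. With $\Delta=z-b\otimes x$, it can be rewritten as
\begin{equation}\label{Qp2}
\tilde Q_v=S_b(x)+\Delta^T\Lambda\Delta+\gamma\big[(t-\|b\|^2)\|x\|^2-\kappa_b(z)\big]+Kt\|z\|^2 .
\end{equation}

We show that $\tilde Q_v$ is positive semidefinite on $\V$ for large $K$. For small $\|b\|$, Lemma \ref{normal}(ii) bounds the bracket in \eqref{Qp2} from below by
\begin{multline*}
\kappa_b(z-\Delta)-\kappa_b(z)-C\|b\|^2\|z-\Delta\|^2\\
\ge-C'\big(\|b\|\|z\|\|\Delta\|+\|b\|\|\Delta\|^2+\|b\|^2\|z\|^2\big).
\end{multline*}
So there are $r_1>0$ and $C''$, independent of $K$, such that $\gamma$ times the bracket is at least $-\|\Delta\|^2-C''\|b\|^2\|z\|^2$ whenever $\|b\|\le r_1$. By Lemma \ref{normal}(i), \eqref{Qp2} is then nonnegative for $K\ge C''/c_0$. If $\|b\|\ge r_1$, then $t\ge c_0r_1^2$. As $b$ is bounded, \eqref{Qp} gives
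\[
\tilde Q_v(x,z)\ge\gamma c_0r_1^2\|x\|^2-C'''\|x\|\|z\|+(Kc_0r_1^2-C''')\|z\|^2
\]
with $C'''$ independent of $K$. This too is nonnegative for large $K$.

At the points $v_\rho$ of Lemma \ref{normal}(iii), formula \eqref{Qp2} gives
\[
\rho^{-2}\,\tilde Q_{v_\rho}\big(x,\ b(v_\rho)\otimes x\big)\longrightarrow S_\beta(x)\qquad(\rho\to0).
\]
The maps $x\mapsto\rho^{-1}(x,b\otimes x)$ lie in one space of dimension $q+1$. By Lemma \ref{subst},
\[
\wid\{\tilde Q_v:v\in\V\}\ge\frac1{q+1}\wid\{S_\beta:\beta\in\R^q\}.
\]
Now apply Theorem \ref{width}(ii) to $\tilde Q$, using the image of $\V$ under $(b,t)$ as the uncertainty set. We obtain a constraint that is admissible for $\V$ and has $(q+1)m+q+2$ variables. Compared with the proof of Theorem \ref{ball}, the number of variables and the bound on the width have changed by factors depending only on $e$. The rest of that proof of the lower bound applies unchanged.
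\end{proof}

\begin{corollary}[{\bf Near-optimality of the order $n+1$}]\label{final}
Let $\V$ be a compact convex semialgebraic set whose extreme points form a set of dimension $d\ge51$. Let $B_\V(n)$ be the supremum of $\sx(F)$ over the robust feasible sets of admissible constraints in $n$ variables. Then
\[
B_\V(n)=\Omega\big(n^{1-8/\sqrt d}\,\big),\qquad B_\V(n)\le\max\{n+1,\sx(\V)\}.
\]
If $\V_n$ are ellipsoids whose dimensions tend to infinity, however slowly, then $B_{\V_n}(n)=n^{1-o(1)}$.
\end{corollary}

\begin{proof}
Apply Theorem \ref{general} with $e=\lfloor(\sqrt{d-2}-1)/2\rfloor\ge3$, noting that $e+2>(\sqrt{d-2}+1)/2\ge\sqrt d/2$. The upper bound follows from Theorem \ref{width}(i). For the last claim, Theorem \ref{ball} applies to $\V_n$ for each fixed $e$ once $n$ is large.
\end{proof}

\begin{remark}[{\bf Scope of the lower bound}]
In sufficiently high dimension, Theorem \ref{general} applies to the restricted ellipsoidal \emph{set} of \cite{GI,JLV}. There is no conflict with their second-order cone results. Those results also require each coefficient function $g^{(r)}$ in $g=g^{(0)}+\sum_rv_rg^{(r)}$ to be convex, whereas we assume convexity in each scenario, as in \cite[Theorem 2.3]{JLV}. Thus the small blocks in their model come from this extra requirement together with the signs of the parameters. The shape of the set alone does not give them.

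Exactness is also essential. Adding any positive multiple of the identity to $Q_v$ makes the width equal to one, by Example \ref{small}. Our theorems therefore give no lower bound for approximate formulations.
\end{remark}

\section{Conclusion}

We have shown that the matrix inequality in the exact SDP relaxation of a robust convex quadratic constraint is almost as small as possible in the worst case. For each $\varepsilon\in(0,1)$, a fixed ellipsoid of dimension $O(\varepsilon^{-2})$ already forces blocks of order $\Omega(n^{1-\varepsilon})$ for some admissible constraints. So does every compact convex semialgebraic set whose extreme points have at least that dimension. Since convex quadratic functions are SOS-convex, these examples also limit any general reformulation of robust SOS-convex programs under the hypotheses of \cite[Theorem 2.3]{JLV}.

Our argument does not determine the exact exponent for any single ellipsoid. In particular, it leaves open whether an ellipsoid of fixed dimension can force blocks of order $\Omega(n)$.

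\begin{thebibliography}{99}\small
\bibitem{Av} G. Averkov, Optimal size of linear matrix inequalities in semidefinite approaches to polynomial optimization, \emph{SIAM J. Appl. Algebra Geom.} 3 (2019), 128--151.
\bibitem{Ba} D. Bacon, Operator quantum error-correcting subsystems for self-correcting quantum memories, \emph{Phys. Rev. A} 73 (2006), 012340.
\bibitem{BCR} J. Bochnak, M. Coste and M.-F. Roy, \emph{Real Algebraic Geometry}, Springer, 1998.
\bibitem{BCPT} E. G. Boman, D. Chen, O. Parekh and S. Toledo, On factor width and symmetric $H$-matrices, \emph{Linear Algebra Appl.} 405 (2005), 239--248.
\bibitem{CDM} R. Cramer, I. Damg{\aa}rd and U. Maurer, General secure multi-party computation from any linear secret-sharing scheme, \emph{EUROCRYPT 2000}, 316--334.
\bibitem{Fa} H. Fawzi, On representing the positive semidefinite cone using the second-order cone, \emph{Math. Program.} 175 (2019), 109--118.
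\bibitem{GI} D. Goldfarb and G. Iyengar, Robust convex quadratically constrained programs, \emph{Math. Program.} 97 (2003), 495--515.
\bibitem{GPT} J. Gouveia, P. A. Parrilo and R. R. Thomas, Lifts of convex sets and cone factorizations, \emph{Math. Oper. Res.} 38 (2013), 248--264.
\bibitem{JLV} V. Jeyakumar, G. Li and J. Vicente-P\'erez, Robust SOS-convex polynomial programs: exact SDP relaxations, arXiv preprint, revised September 2013 (the numbering used here); journal version in \emph{Optim. Lett.} 9 (2015), 1--18.
\bibitem{LS} G. Li and K. Shu, Bounds on the semidefinite programming complexity of the Euclidean ball, arXiv:2609.21089, 2026.
\bibitem{MBHM} A. Marandi, A. Ben-Tal, D. den Hertog and B. Melenberg, Extending the scope of robust quadratic optimization, \emph{INFORMS J. Comput.} 34 (2022), 211--226.
\bibitem{NW} N. Nisan and A. Wigderson, Lower bounds on arithmetic circuits via partial derivatives, \emph{Comput. Complexity} 6 (1996/97), 217--234.
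\bibitem{Sa} J. Saunderson, Limitations on the expressive power of convex cones without long chains of faces, \emph{SIAM J. Optim.} 30 (2020), 1033--1047.
\bibitem{Sc} C. Scheiderer, Second-order cone representation for convex sets in the plane, \emph{SIAM J. Appl. Algebra Geom.} 5 (2021), 114--139.
\end{thebibliography}

\end{document}
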